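\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\tO}{\widetilde{O}}

\title{Online Matrix Completion with Hott Items:\\
Near-Optimal Regret without Low Rank or a Completion Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online recommendation with $M$ users, $N$ items and $T$ rounds, where each user receives one item per round. Suppose every user's best item is one of $r$ \emph{hott items}, and each of these is best for at least $\kappa M/r$ users. For a rank-$r$ reward matrix with an entrywise completion oracle, and for constant $r,\kappa$, Baby and Pal (2024) obtained per-user regret $\tO((1+N/M)(\Delta^{-1}+\Delta_{\mathsf{hott}}^{-2}))$, where $\Delta,\Delta_{\mathsf{hott}}$ are reward gaps. We obtain $\tO(r(1+N/(\kappa M))\Delta^{-1})$. The quadratic term disappears, and neither the oracle nor any bound on the rank is needed. Our algorithm does not know $\kappa$ or the gaps, and it also guarantees regret $\tO(\sqrt{r(1+N/M)T})$. A matching lower bound determines the minimax regret, up to logarithmic factors, jointly in $M,N,T,r,\kappa$ and $\Delta$. Finally, on an arbitrary reward matrix, a variant of the algorithm competes with the best menu of $r$ items at the same $\sqrt T$ rate.
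\end{abstract}

\section{Introduction}

A system that serves $M$ users from a catalogue of $N$ items for $T\ll N$ rounds cannot learn each user in isolation. It has to let the feedback of some users guide what it shows to others. Online matrix completion \cite{JP} models this through an unknown reward matrix $\R$ of low rank. In every round the system chooses one entry in each row and observes it with noise.

Let $\Delta$ be the smallest gap between a user's two best items. Exploring uniformly and then committing to a completed matrix gives regret quadratic in $\Delta^{-1}$. Linear dependence is known for rank one \cite{JP} and for users who form clusters with a common reward vector \cite{PSSJ}. Baby and Pal \cite{BP} went beyond these cases under the \emph{hott items} assumption, in which $r$ special items contain everybody's best item. Their main theorem bounds the per-user regret by
\begin{equation}\label{eq:old}
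\tO\big(\max(1,N/M)\,(\Delta_{\mathsf{hott}}^{-2}+\Delta^{-1})+1\big).
\end{equation}
Here $\Delta_{\mathsf{hott}}\ge\Delta$ is the largest margin by which each hott item is preferred, by some user, to the other hott items. The rank $r$ and the cluster balance $\kappa$ are treated as constants.

When $\Delta_{\mathsf{hott}}$ is of order $\Delta$, the bound \eqref{eq:old} is still quadratic. It also relies on an oracle that completes adaptively chosen submatrices entrywise, which is implemented in \cite{BP} under incoherence, conditioning and subset smoothness assumptions. The running time is exponential in $r$. We remove all three limitations.

\medskip
\noindent\textbf{Techniques and Contributions:} We use only one consequence of the hott items assumption: few items are anybody's favorite. We call their number $d$, since it need not be related to the rank.
\begin{itemize}
\item Our algorithm \textsc{PollAndCertify} has regret $\tO((d+N/m)/\Delta)$ when each of the $d$ favorites is shared by at least $m$ users. Theorem~\ref{thm:main} is finer. It replaces the minimum gap by an average of inverse gaps and a quantile of the gaps in each cluster, and it includes a gap-free bound. The algorithm never estimates the matrix. It tries items on small random panels of users and shows the promising ones to everybody.
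\item We prove a matching lower bound using nonnegative rank-$d$ matrices with hott items (Theorem~\ref{thm:lower}). In the worst case, therefore, low rank and the convex geometry of hott items give no further advantage, up to logarithmic factors.
\item With no structural assumption on $\R$, we compete with the best menu of $d$ items at rate $\tO(\sqrt{d(1+N/M)T})$ (Theorem~\ref{thm:menu}). This covers matrices that have hott items only approximately.
\end{itemize}

\noindent\textbf{Technical Challenges:} Trying items on random users at several accuracies and then evaluating selected items on all users is an idea of Lee et al.\ \cite{Lee}. Lu and Zhang \cite{LZ} combined it with early stopping against a baseline policy and obtained the optimal gap-free rate. Both papers require the users of a cluster to have \emph{identical} rewards, so that one evaluation settles a whole cluster. This fails for hott items. Users with embeddings $(1,0)$ and $(1,1-\xi)$ share the best item $(1,0)$, yet the item $(0,1)$ is $\xi$-optimal for one of them and worthless for the other. We instead count evaluations with a potential function, using decreasing thresholds as in the greedy method of Badanidiyuru and Vondr\'ak \cite{BV}.

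The second challenge is to stop exploring, which a gap-dependent bound requires. No user has time to try every item, and the cluster sizes are unknown. We give a counting certificate that proves, from $\tO(d)$ comparisons per item on average and $\tO(d)$ further comparisons per user, that all favorites have been found. Other related work is discussed in Appendix~\ref{app:related}.

\section{Problem Formulation and Results}

\subsection{Formulation}

\noindent\textbf{Notations:} Let $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $1/0=\infty$. A \emph{dyadic} number is an integer power of two. The notation $\tO$ hides an absolute constant and a fixed power of $\log(2MNT)$.

The unknown reward matrix is $\R\in[-1,1]^{M\times N}$, with $N\ge2$. In round $t$ the algorithm recommends an item $\rho_u(t)$ to each user $u$, based on the earlier rounds. It then observes $\R_{u\rho_u(t)}$ plus independent, mean-zero, $1$-sub-Gaussian noise. Any other constant noise level reduces to this one by rescaling. The algorithm knows $M,N,T$ and an integer $1\le d\le\min(M,N)$.

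\medskip
\noindent\textbf{Setting 1 (General Regret):} With $\R_u^*=\max_j\R_{uj}$, define
\[
\Reg=\frac1M\,\E\sum_{t\in[T]}\sum_{u\in[M]}\big(\R^*_u-\R_{u\rho_u(t)}\big).
\]

\begin{assumption}[Few favorite items]\label{as:few}
An unknown set $\ca A\subseteq[N]$ with $|\ca A|\le d$ contains a best item of every user.
\end{assumption}

We fix a best item $a(u)\in\ca A$ for each user and define the clusters $\ca T_a=\{u:a(u)=a\}$.

The hott items assumption says that $\R=\mathbf U\mathbf V^{\mathsf T}$ has rank $r$ and that all rows of $\mathbf V$ lie in the convex hull of the origin and $r$ of these rows. In \cite{BP} the users are then partitioned into $r$ clusters, each of size at least $\kappa M/r$, according to which hott item is their best item.\footnote{Convexity makes a hott item best for every user who has an item of positive reward. We regard the partition into clusters as part of the setting of \cite[Theorem 1]{BP}.} Assumption~\ref{as:few} thus holds there with $d=r$. It also allows matrices of full rank.

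\begin{defn}[User gaps]
Let $\gamma_u$ be the difference between the largest and second largest entries in row $u$, with $\gamma_u=0$ in case of a tie. The minimum reward gap is $\Delta=\min_u\gamma_u$.
\end{defn}

\begin{defn}[Support]
For an integer $m\ge1$ and $\gamma>0$, an instance satisfying Assumption~\ref{as:few} is \emph{$(m,\gamma)$-supported} if $|\ca A|=d$ and every cluster contains at least $m$ users with $\gamma_u\ge\gamma$.
\end{defn}

\subsection{Main Results}

All proofs are in Appendix~\ref{app:proofs}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:few}, Algorithm~\ref{alg:main} (\textsc{PollAndCertify}) satisfies
\begin{equation}\label{eq:free}
\Reg=\tO\bigg(\frac dM\sum_{u\in[M]}\min\Big\{\frac1{\gamma_u},\sqrt{\frac Td}\Big\}+\sqrt{\frac{dNT}{M}}\bigg).
\end{equation}
For every pair $(m,\gamma)$ such that the instance is $(m,\gamma)$-supported, it also satisfies
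\begin{equation}\label{eq:gap}
\Reg=\tO\bigg(\frac dM\sum_{u\in[M]}\min\Big\{\frac1{\gamma_u},\sqrt{\frac Td}\Big\}+\frac{d+N/m}{\gamma}\bigg).
\end{equation}
The algorithm is given neither $m$ nor any gap.
\end{thm}

Taking $d=r$, $m=\lceil\kappa M/r\rceil$ and $\gamma=\Delta$ gives the improvement of \eqref{eq:old}.

\begin{cor}\label{cor:hott}
In the setting of \cite[Theorem 1]{BP}, without the completion oracle and for arbitrary $r$ and $\kappa$,
\[
\Reg=\tO\Big(\min\Big\{\frac r\Delta\Big(1+\frac N{\kappa M}\Big),\ \sqrt{r(1+N/M)T}\Big\}\Big).
\]
\end{cor}

For constant $r,\kappa$, this matches the order of \eqref{eq:old} or improves on it. The improvement is polynomial when $\Delta_{\mathsf{hott}}$ is polynomially smaller than $\sqrt\Delta$, and it reaches a factor $\Delta^{-1}$. In \eqref{eq:gap} we may also halve $m$ and let $\gamma$ be the smallest of the clusters' median gaps. A nearly indifferent user then enters the bound only with weight $d/M$, whereas one such user can dominate \eqref{eq:old}.

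\begin{thm}\label{thm:lower}
Let $d\ge2$, $m\ge1$, $M\ge2dm$, $N\ge\max(2d,16)$ and $0<\Delta\le1/4$, and let the noise be standard Gaussian. Consider the instances of Assumption~\ref{as:few} with $d$ clusters of size at least $m$ and with all gaps at least $\Delta$. Their minimax regret is $\Omega(\Lambda)$ and $\tO(\Lambda)$, where
\[
\Lambda=\min\bigg\{T,\ \min\Big\{\frac d\Delta,\sqrt{dT}\Big\}+\min\Big\{\frac N{m\Delta},\sqrt{\frac{dNT}M}\Big\}\bigg\}.
\]
The lower bound holds already for nonnegative rank-$d$ matrices with $d$ hott items.
\end{thm}

\noindent\textbf{Setting 2 (Menu Regret):} We now drop Assumption~\ref{as:few} and compare with a planner who knows $\R$ but may stock only $d$ items:
\[
\Reg_{\mathsf{Menu}}=\frac1M\Big(T\max_{|\ca A|=d}\sum_u\max_{a\in\ca A}\R_{ua}-\E\sum_{t,u}\R_{u\rho_u(t)}\Big).
\]

\begin{thm}\label{thm:menu}
For every $\R\in[-1,1]^{M\times N}$, Algorithm~\ref{alg:main} with Stage 2 omitted satisfies $\Reg_{\mathsf{Menu}}\le\tO(\sqrt{d(1+N/M)T})$.
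\end{thm}

In particular, if some menu of $d$ items loses at most $\zeta$ per user on average, this variant has $\Reg\le\zeta T+\tO(\sqrt{d(1+N/M)T})$, without knowing $\zeta$.

\begin{rmk}
Both versions only draw random items and maintain counts and averages. After $O(N)$ initialization they use $O(dM)$ operations per round.
\end{rmk}

\begin{rmk}
The bound \eqref{eq:gap} uses the exact number of clusters, as does \cite{BP}. An upper bound suffices for \eqref{eq:free}. Theorem~\ref{thm:lower} concerns the class without an oracle assumption, and we do not claim that its hard instances admit such an oracle.
\end{rmk}

\section{Algorithm \textsc{PollAndCertify} and Analysis of $\Reg$ (Theorem~\ref{thm:main})}\label{sec:alg}

Let $L$ be the smallest power of two with $L\ge48\ln(2MNT)$, and set
\[
\nu=\min\{1,\sqrt{N/M}\},\qquad \beta=\frac N{\nu M}=\max\{N/M,\sqrt{N/M}\}.
\]
Each user $u$ has an \emph{incumbent} item $b_u$, which is recommended whenever nothing else is specified. In terms of the current incumbents, write
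\[
D_{uj}=\R_{uj}-\R_{ub_u},\qquad g_u=\R_u^*-\R_{ub_u}.
\]

\noindent\textbf{Duels:} In a \emph{duel} of user $u$ with item $j$ at dyadic accuracy $\eta\le1$, we recommend $j$ and then $b_u$, up to $L/\eta^2$ times. Let $\widehat D_n$ be the average observed difference after $n$ such pairs. The duel is \emph{aborted} as soon as $\widehat D_n<-3\sqrt{L/n}$. If this never happens, it is \emph{completed}, with \emph{score} $\widehat D_{L/\eta^2}$. A duel with $j=b_u$ is skipped and counts as aborted. A \emph{step} at accuracy $\eta$ consists of $2L/\eta^2$ rounds in which each user plays at most one duel.

\medskip
\noindent\textbf{Scans:} Both stages of the algorithm use \textsc{Scan} (Algorithm~\ref{alg:scan}). It polls random users about a block of items and broadcasts an item that collects enough votes. A poll takes only $L$ times as long as a broadcast, so we can afford to poll the current block again after every broadcast. There are two modes.
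\begin{itemize}
\item \textsc{Raise}$(s)$, for $s\ge0$, has voting threshold $\theta=s+3\eta$. After a broadcast of $j$, we set $b_u\leftarrow j$ for each user who completed the duel with score at least $\eta$.
\item \textsc{Prune} has voting threshold $\theta=-\eta$. After a broadcast, each user who completed the duel is \emph{dismissed}: its weight becomes zero and it is removed from the set $\ca H_{b_u}$ of Algorithm~\ref{alg:cert}. Incumbents do not change.
\end{itemize}

\begin{algorithm}[t]
\caption{\textsc{PollAndCertify}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $b_u=1$ for every user $u$.
\FOR{each \emph{phase} $\epsilon=1,\frac12,\frac14,\dots$}
\STATE Set $\tau=\nu\epsilon M/d$, $\eta_0=\epsilon/(4L)$, $\tau_i=2^{-i}M$, $s_i=4i\eta_0$ and $I=\min\{i\ge0:\tau_i\le\tau\}$.
\FOR{each \emph{sweep} $i=0,\dots,I$ (Stage 1)}
\STATE For each dyadic $\eta\in[\eta_0,1]$, run \textsc{Scan} in mode \textsc{Raise}$(s_i)$ with accuracy $\eta$ and all weights equal to $\min\{1,\eta/\tau_i\}$. Cut the sweep short once it has made $16Ld$ broadcasts.
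\ENDFOR
\FOR{each dyadic $\eta\in[\epsilon,1]$ (Stage 2)}
\STATE $\ca S\leftarrow\textsc{Certify}(\eta,\tau/\eta)$. If $|\ca S|\ge d$, run UCB on $\ca S$ separately for each user in all remaining rounds.
\ENDFOR
\STATE Recommend incumbents until the phase has lasted at least $d(1+\beta)/\epsilon^2$ rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Scan} (input: mode, accuracy $\eta$, weights $w_u\in[0,1]$ not all zero)}\label{alg:scan}
\begin{algorithmic}[1]
\STATE Let $\bar w=\max_uw_u$. Split $[N]$ into at most $2N\bar w+1$ blocks of size at most $\lfloor1/\bar w\rfloor$.
\FOR{each block $\ca J$}
\STATE \emph{Poll:} run $L$ steps. In each step, every user $u$ independently draws at most one item of $\ca J$, each item with probability $w_u$, and duels it. A completed duel with score at least $\theta$ is a vote for its item.\label{line:poll}
\IF{some item has at least $L/2$ votes in this poll}
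\STATE \emph{Broadcast} one such item $j$: in one step, all users with $w_u>0$ duel $j$.
\STATE Apply the update of the mode and return to line~\ref{line:poll}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Certify}$(\eta,k)$}\label{alg:cert}
\begin{algorithmic}[1]
\STATE Let $\ca B$ be the set of distinct incumbents and $\ca H_b=\{u:b_u=b\}$. Set $\ca Q=\ca B$ and $\ca S=\emptyset$.
\STATE For each $j\in\ca B$, run a step at accuracy $\eta$ in which all users duel $j$. Dismiss those who complete the duel.\label{line:cross}
\LOOP
\STATE Delete from $\ca Q$ each $b$ with $|\ca H_b|<k$. If $\ca Q=\emptyset$, \textbf{return} $\ca S$.
\STATE Set $w_u=\min\{1,2L/|\ca H_b|\}$ for $b\in\ca Q$ and $u\in\ca H_b$. Give all other users weight zero.
\STATE Run \textsc{Scan} in mode \textsc{Prune} with accuracy $\eta$ and these weights.
\STATE Move from $\ca Q$ to $\ca S$ each $b$ for which $\ca H_b$ kept at least half of its members in this scan.
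\ENDLOOP
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Stage 1 (Improving the incumbents):} Sweep $i$ looks for items that would improve the incumbents by about $\tau_i$ in total. Small gains for many users are found with few accurate duels, and large gains for few users with many coarse ones. After the preceding sweep, no item offers a total gain beyond the slack $s_i$ of more than $\tO(\tau_i)$. Applying this to the $d$ favorites bounds the potential $\sum_u(g_u-s_i)_+$ by $\tO(d\tau_i)$. Each broadcast removes $\Omega(\tau_i)$ of it, so there are $\tO(d)$ broadcasts. The slack grows between sweeps because noisy duels cannot test a threshold exactly.

\medskip
\noindent\textbf{Stage 2 (Certifying the favorites):} Suppose we have $d$ items, each held by a group of users who prefer it to all other incumbents. If $q\ge1$ of these items are not favorites, at most $q$ favorites are missing. These must account for all members of the $q$ groups. Give each group total mass one. Some missing favorite is then best for mass at least one, so a logarithmic number of users per group will expose it. \textsc{Certify} dismisses users until no item has that much support. Users who hold their favorite with a clear gap are never dismissed.

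\medskip
\noindent\textbf{Regret Analysis:} Phase $\epsilon$ lasts about $d(1+\beta)/\epsilon^2$ rounds and contributes
\begin{equation}\label{eq:phase}
\tO\bigg(\frac dM\sum_u\frac1{\max\{\epsilon,\gamma_u\}}+\frac{d\beta}\epsilon\bigg)
\end{equation}
to the per-user regret. The horizon bounds $1/\epsilon$, which gives \eqref{eq:free}. On a supported instance, the certificate succeeds once $\epsilon$ is of order $\min\{\gamma,dm\gamma/(L\nu M)\}$, which gives \eqref{eq:gap}.

\section{Guarantees on $\Reg_{\mathsf{Menu}}$ (Theorem~\ref{thm:menu})}

Under Assumption~\ref{as:few}, with high probability no sweep is cut short. For a general matrix, many different items may be useful and the limit on broadcasts may be reached. In that case, however, the incumbents have improved enough to erase their deficit against the best menu, up to the slack. A sweep therefore makes progress whether or not it finishes. The incumbents may include a polylogarithmic factor more than $d$ items, which is how we match the full value of the best menu without computing that menu.

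\section{Conclusion and Future Works}

Sharing a few favorite items is enough for collaboration at the optimal rate, whatever the remaining preferences are. This removes the quadratic gap term and the matrix assumptions from the hott items problem, and it determines the dependence on the number and sizes of the clusters. We have not optimized the logarithmic factors, whose degree is large. Reducing them, and replacing $N/\gamma$ by a sum of item-specific inverse gaps, are left open.

\section*{Impact Statement}
This paper contains mathematical results only and uses no user data.

\appendix
\section{Other Related Work}\label{app:related}

Separability was used for bandits in \cite{Sen,Kveton}. Jedra et al.\ \cite{JRSP} treat low rank contextual bandits without hott items by spectral methods. Low rank and Assumption~\ref{as:few} are incomparable conditions.

Lu and Zhang \cite{LZ} consider randomly arriving users and a matrix with $d$ distinct rows. After $MT$ arrivals, their regret divided by $M$ is $\tO(\sqrt{d(1+N/M)T})$. In the round-based protocol, \eqref{eq:free} gives this rate when the users of a cluster share only a best item, and Theorem~\ref{thm:menu} gives it against the best menu for every matrix. Chawla et al.\ \cite{CVSS} prove gap-dependent bounds for gossiping agents, where the agents of a group face the same bandit.

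Azizi et al.\ \cite{Azizi} study the analogues of Assumption~\ref{as:few} and of the menu benchmark for tasks that arrive one after another. They also enlarge the menu by a logarithmic factor to make a greedy method competitive. In our notation, their bound per task for general matrices is $\tO(T(d^4N/M)^{1/3}+d^{3/2}\sqrt T)$. Their protocol is harder than ours, because a finished task cannot benefit from later discoveries.

For noiseless binary preferences, letting a few users discover good products on behalf of the others goes back to \cite{DKR,APPT}.

\section{Missing Proofs}\label{app:proofs}

The definitions of $\nu$ and $\beta$ give
\begin{equation}\label{eq:beta}
\nu\le\beta,\qquad \frac NM\le\beta\le1+\frac NM,\qquad \frac{\beta^2}{1+\beta}\le\min\{\beta,\beta^2\}=\frac NM .
\end{equation}
If a phase $\epsilon<1$ starts, the preceding phase fits within the horizon, so
\begin{equation}\label{eq:horizon}
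1/\epsilon\le2\sqrt{T/(d(1+\beta))}.
\end{equation}
In particular $1/\epsilon\le2\sqrt T$ in every phase. We also have $1\le M/\tau\le M^{3/2}/\epsilon$. Hence the number of phases, the number $I+1$ of sweeps in a phase, and the number of dyadic values in $[\eta_0,1]$ are each at most $L$. It follows that
\begin{equation}\label{eq:params}
s_{I+1}\le\epsilon,\qquad \tau/2<\tau_I\le\tau .
\end{equation}
An item that is still in $\ca Q$ at the start of the $p$-th scan of \textsc{Certify} has $1\le|\ca H_b|\le2^{-(p-1)}M$. So each call to \textsc{Certify} makes at most $L$ scans. The upper bounds on time and regret below also apply to a phase interrupted by the horizon.

\subsection{Duels and scans}

At the start of a poll on a block $\ca J$, define for $j\in\ca J$
\[
\ca Y_j=\{u:b_u\ne j,\ D_{uj}\ge\theta+\eta\},\qquad
\ca Z_j=\{u:b_u\ne j,\ D_{uj}\ge\theta-\eta\}.
\]
Write $w(\ca X)=\sum_{u\in\ca X}w_u$, and regard all draws of the poll as made at its start. Let $\ca E$ be the event that the following statements hold throughout the run.
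\begin{enumerate}
\item[(E1)] Every average computed in a duel satisfies $|\widehat D_n-D_{uj}|\le\sqrt{L/n}$.
\item[(E2)] In every poll and for every $j\in\ca J$: if $w(\ca Y_j)\ge1$, the users in $\ca Y_j$ draw $j$ at least $L/2$ times in total; if $w(\ca Z_j)\le1/4$, the users in $\ca Z_j$ draw $j$ fewer than $L/2$ times in total.
\item[(E3)] Every poll contains at most $2L|\ca J|\,w([M])+L$ duels.
\end{enumerate}

\begin{lemma}\label{lem:event}
$\Pr(\ca E)\ge1-1/T$.
\end{lemma}
\begin{proof}
Condition on the history at the start of a duel, and draw its noise in advance. The error of $\widehat D_n$ has variance proxy $2/n$, so (E1) fails for a given $n$ with probability at most $2e^{-L/4}$. There are at most $MT$ duels and $T$ values of $n$.

Now condition on the history at the start of a poll. The number of draws of $j$ by a set $\ca X$ is a sum of independent Bernoulli variables with total mean $Lw(\ca X)$. By Chernoff bounds, the two parts of (E2) fail with probability at most $e^{-L/8}$ and $e^{-L/12}$. The total number $X$ of draws is also such a sum, with mean $\mu=L|\ca J|w([M])$, and $\Pr(X\ge2\mu+L)\le e^{(e-1)\mu-2\mu-L}\le e^{-L}$. There are at most $T$ polls. The total failure probability is at most $2MT^2e^{-L/4}+T(2N+1)e^{-L/12}\le1/T$.
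\end{proof}

The complement of $\ca E$ contributes at most $2$ to either notion of regret. \emph{Lemmas~\ref{lem:duel}--\ref{lem:regret} are stated on $\ca E$.} If a duel recommends $j$ exactly $n$ times, we call $-nD_{uj}$ its \emph{trial cost}.

\begin{lemma}\label{lem:duel}
Consider a duel of $u$ with $j\ne b_u$ at accuracy $\eta$, and let $D=D_{uj}$.
\begin{enumerate}
\item[(a)] If $D\ge-2\eta$, the duel is not aborted. If it is completed, its score is within $\eta$ of $D$, and $D\ge-4\eta$.
\item[(b)] Its trial cost is at most $17L/\max\{\eta,|D|\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\sqrt{L/n}\ge\eta$ throughout the duel, with equality at the end. If $D\ge-2\eta$, then $\widehat D_n\ge D-\sqrt{L/n}\ge-3\sqrt{L/n}$ for all $n$. The score of a completed duel is at least $-3\eta$, and it is within $\eta$ of $D$ by (E1).

(b) We may assume $D<0$. If $|D|\le\eta$, then $n|D|\le L/\eta$. Suppose $|D|>\eta$. If $n\ge2$, the duel was not aborted after $n-1$ pairs, so $|D|\le4\sqrt{L/(n-1)}$. Thus $n\le1+16L/D^2$ in any case. Since $D^2\le4\le L$, we get $n|D|\le17L/|D|$.
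\end{proof}

\begin{lemma}\label{lem:scan}
A scan has the following properties.
\begin{enumerate}
\item[(a)] In mode \textsc{Raise}$(s)$ with all weights equal to $w$, no $\R_{ub_u}$ decreases. Each broadcast raises $\R_{ub_u}$ by at least $s+2\eta$ for more than $1/(4w)$ users. If the scan finishes, then for every item $j$ fewer than $1/w$ users have $D_{uj}\ge s+4\eta$.
\item[(b)] In mode \textsc{Prune}, each broadcast dismisses users of total weight more than $1/4$. If the scan finishes, then for every item $j$ the users with $b_u\ne j$ and $D_{uj}\ge0$ have total remaining weight less than $1$.
\item[(c)] Let $W$ be the initial total weight and $q$ the number of broadcasts. The first polls of the blocks contain at most $4LNW+L$ duels in total. There are at most $(L+1)q$ other steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\theta\ge-\eta$, Lemma~\ref{lem:duel}(a) shows that users in $\ca Z_j$ complete their duels with $j$. It also shows that users in $\ca Y_j$ vote for $j$ whenever they draw it, and that only users in $\ca Z_j$ can vote for $j$. By (E2), an item $j$ is broadcast only if $w(\ca Z_j)>1/4$, and the scan moves past a block only if $w(\ca Y_j)<1$ for all its items.

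In mode \textsc{Raise}$(s)$, a switch requires a score of at least $\eta$, and hence $D_{uj}\ge0$. A user in $\ca Z_j$ has $D_{uj}\ge s+2\eta$, so it switches when $j$ is broadcast. In mode \textsc{Prune}, every user of positive weight in $\ca Z_j$ is dismissed when $j$ is broadcast. In both modes $w(\ca Y_j)$ can only decrease during the scan, so the inequality $w(\ca Y_j)<1$ persists. This proves (a) and (b).

Summing (E3) over the first polls gives $2LNW+L(2N\bar w+1)\le4LNW+L$. Each broadcast takes one step and causes at most one more poll. This proves (c).
\end{proof}

The next two lemmas do not use Assumption~\ref{as:few}.

\begin{lemma}\label{lem:sweep}
In sweep $i$, let $\ca X$ be the set of users who gain at least $s_i+2\eta$ from a given broadcast at accuracy $\eta$. Then $2\eta|\ca X|>\tau_i/2$. If the sweep finishes without being cut short, then from that time on
\begin{equation}\label{eq:item}
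\sum_u(D_{uj}-s_{i+1})_+\le4L\tau_i\qquad\text{for every }j\in[N].
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:scan}(a) and $w\le\eta/\tau_i$. For the second, fix $j$. For each dyadic $\eta\in[\eta_0,1]$, the number of users with $D_{uj}\ge s_i+4\eta$ is an integer smaller than $\max\{1,\tau_i/\eta\}$. It is therefore at most $\tau_i/\eta$, and it cannot increase later. Splitting the range of integration into the intervals $[4\eta,8\eta]$ gives
\[
\sum_u(D_{uj}-s_i-4\eta_0)_+=\int_{4\eta_0}^{8}|\{u:D_{uj}>s_i+x\}|\,dx\le\sum_\eta4\eta\cdot\frac{\tau_i}\eta\le4L\tau_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
Excluding the final run of UCB, phase $\epsilon$ lasts $\tO(d(1+\beta)/\epsilon^2)$ rounds. Its first polls have total trial cost at most $\tO(Md\beta/\epsilon)$. It has $\tO(d)$ other steps, each at an accuracy $\eta\ge\epsilon/(4L)$.
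\end{lemma}
\begin{proof}
A phase contains at most $2L^2$ scans, all with $\eta\ge\epsilon/(4L)$. Stage 1 makes at most $16L^2d$ broadcasts per phase. Only these introduce new incumbents, so $|\ca B|\le1+16L^3d$ at all times. A scan in Stage 2 has $W\le2L|\ca B|$, and hence at most $8L|\ca B|$ broadcasts by Lemma~\ref{lem:scan}(b). Line~\ref{line:cross} of \textsc{Certify} takes $|\ca B|$ steps. Lemma~\ref{lem:scan}(c) now gives $\tO(d)$ steps outside first polls, and these last $\tO(d/\epsilon^2)$ rounds.

Every scan has $\bar w\le2L\eta/\tau$. This follows from \eqref{eq:params} in Stage 1 and from $|\ca H_b|\ge\tau/\eta$ in Stage 2. Since $N/\tau=d\beta/\epsilon$, the first polls of a scan last at most
\[
(2N\bar w+1)\frac{2L^2}{\eta^2}=\tO\Big(\frac N{\tau\epsilon}+\frac1{\epsilon^2}\Big)=\tO\Big(\frac{d\beta+1}{\epsilon^2}\Big)
\]
rounds. By Lemmas~\ref{lem:duel}(b) and \ref{lem:scan}(c), their trial cost is at most $\tO((NW+1)/\eta)$. In Stage 1 we have $W\le2M\eta/\tau$, so this is $\tO((Md\beta+1)/\epsilon)$. In Stage 2 we have $W=\tO(d)$, so it is $\tO(Nd/\epsilon)$. Both are $\tO(Md\beta/\epsilon)$, because $M\beta\ge N$.
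\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assumption~\ref{as:few} holds throughout this subsection.

\begin{lemma}[Stage 1]\label{lem:stage1}
After Stage 1 of phase $\epsilon$, and at all later times, $\sum_{u\in\ca T_a}(g_u-\epsilon)_+\le4L\tau$ for every $a\in\ca A$.
\end{lemma}
\begin{proof}
Let $\Phi_i=\sum_u(g_u-s_i)_+$, evaluated at the current incumbents. We show by induction that $\Phi_i\le8Ld\tau_i$ when sweep $i$ starts. For $i=0$ this holds because $\Phi_0\le2M$.

Suppose a broadcast in sweep $i$ gives user $u$ a gain $D\ge s_i+2\eta$. Beforehand $g_u\ge D$, so this user's term in $\Phi_i$ falls by $\min\{g_u-s_i,D\}\ge2\eta$. No term increases. By Lemma~\ref{lem:sweep}, each broadcast lowers $\Phi_i$ by more than $\tau_i/2$. Since $\Phi_i\ge0$, there are fewer than $16Ld$ broadcasts, and the sweep is not cut short.

For $u\in\ca T_a$ we have $g_u=D_{ua}$. Thus \eqref{eq:item} gives $\sum_{u\in\ca T_a}(g_u-s_{i+1})_+\le4L\tau_i$. Summing over $a$ yields $\Phi_{i+1}\le8Ld\tau_{i+1}$, which completes the induction. The bound for a single cluster at $i=I$, together with \eqref{eq:params}, proves the lemma.
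\end{proof}

\begin{lemma}[The certificate is correct]\label{lem:sound}
If \textsc{Certify} returns a set $\ca S$ with $|\ca S|\ge d$, then $\ca S=\ca A$.
\end{lemma}
\begin{proof}
Once $b$ enters $\ca S$, the set $\ca H_b$ is nonempty and no longer changes. For $b\in\ca S$ and $a\in\ca A$, put $p_{ba}=|\ca H_b\cap\ca T_a|/|\ca H_b|$.

Fix $a\in\ca A\setminus\ca B$. Every $u\in\ca T_a$ has $b_u\ne a$ and $D_{ua}\ge0$. By Lemma~\ref{lem:scan}(b), $w(\ca T_a)<1$ at the end of each scan. In particular, no member of $\ca T_a$ has weight $1$ at that time. Suppose $b$ enters $\ca S$ after this scan. Its group had size at most $2|\ca H_b|$ before the scan, so each $u\in\ca H_b\cap\ca T_a$ has weight at least $L/|\ca H_b|$. The sum of $p_{ba}$ over the items $b$ that enter $\ca S$ after this scan is therefore less than $1/L$. There are at most $L$ scans, so
\begin{equation}\label{eq:col}
\sum_{b\in\ca S}p_{ba}<1\qquad\text{for every }a\in\ca A\setminus\ca B .
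\end{equation}

Next let $b\in\ca S\setminus\ca A$ and $u\in\ca H_b$. Then $a(u)\ne b$ and $D_{ua(u)}\ge0$. If $a(u)$ belonged to $\ca B$, Lemma~\ref{lem:duel}(a) would have caused $u$ to be dismissed in line~\ref{line:cross}. Hence
\begin{equation}\label{eq:row}
\sum_{a\in\ca A\setminus\ca B}p_{ba}=1\qquad\text{for every }b\in\ca S\setminus\ca A .
\end{equation}
If $\ca S\setminus\ca A$ is nonempty, then so is $\ca A\setminus\ca B$, and \eqref{eq:col} and \eqref{eq:row} give
\[
|\ca S\setminus\ca A|<|\ca A\setminus\ca B|\le|\ca A\setminus\ca S|.
\]
This contradicts $|\ca S|\ge d\ge|\ca A|$. So $\ca S\subseteq\ca A$, and comparing sizes gives equality.
\end{proof}

\begin{lemma}[The certificate is found]\label{lem:complete}
On an $(m,\gamma)$-supported instance, every phase that starts has $\epsilon>\epsilon_*/2$, where
\[
\epsilon_*=\min\Big\{\frac\gamma{16},\ \frac{dm\gamma}{16L\nu M}\Big\}.
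\]
\end{lemma}
\begin{proof}
Since $\epsilon_*<1$, it suffices to show that a phase with $\epsilon\le\epsilon_*$ is the last. In such a phase, $\tau\le m\gamma/(16L)$.

Fix $a\in\ca A$. A user $u\in\ca T_a$ with $\gamma_u\ge\gamma$ and $b_u\ne a$ has $g_u-\epsilon\ge\gamma/2$. By Lemma~\ref{lem:stage1}, there are at most $8L\tau/\gamma\le m/2$ such users after Stage 1. Thus at least $m/2$ users in $\ca T_a$ have $b_u=a$ and $\gamma_u\ge\gamma$.

Unless it has already succeeded or reached the horizon, Stage 2 tries the dyadic $\eta\in[\gamma/16,\gamma/8)$. The users just found have $D_{uj}\le-\gamma<-4\eta$ for all $j\ne a$. They complete no duel at this accuracy and are never dismissed. Also $k=\tau/\eta\le m/L\le m/2$, so $a$ is never deleted from $\ca Q$ for having too small a group. It therefore enters $\ca S$. This holds for all $d$ items of $\ca A$, so $|\ca S|\ge d$.
\end{proof}

\begin{lemma}[Regret of a phase]\label{lem:regret}
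Excluding the final run of UCB, the per-user regret of phase $\epsilon$ is bounded by \eqref{eq:phase}.
\end{lemma}
\begin{proof}
The regret of user $u$ is the sum of its trial costs and its \emph{holding cost}, which is $g_u$ per round. Note that $g_u>0$ implies $g_u\ge\gamma_u$.

Lemma~\ref{lem:stage1} for the preceding phase gives $\sum_u(g_u-2\epsilon)_+\le8L\nu\epsilon M$ throughout this phase. For $\epsilon=1$ the same inequality follows from $g_u\le2$. Moreover,
\[
g_u\le2(g_u-2\epsilon)_++4\epsilon\,\mathbf 1\{\gamma_u\le4\epsilon\}.
\]
Let $f$ be the fraction of users with $\gamma_u\le4\epsilon$. By Lemma~\ref{lem:cost}, the average holding cost of the phase is $\tO(d(1+\beta)(\nu+f)/\epsilon)$. This is within \eqref{eq:phase}, because
\[
(1+\beta)(\nu+f)\le f+3\beta
\qquad\text{and}\qquad
\frac f\epsilon\le\frac4M\sum_u\frac1{\max\{\epsilon,\gamma_u\}}.
\]

The first polls have average trial cost at most $\tO(d\beta/\epsilon)$ by Lemma~\ref{lem:cost}. Consider any other duel of $u$ with $D_{uj}<0$. If $|D_{uj}|<\gamma_u$, then $b_u$ is not a best item, so $g_u\ge\gamma_u>|D_{uj}|$. The trial cost is then at most the holding cost during the duel, which we have already bounded. If $|D_{uj}|\ge\gamma_u$, Lemma~\ref{lem:duel}(b) bounds the trial cost by $\tO(1/\max\{\epsilon,\gamma_u\})$. Each user plays $\tO(d)$ such duels, which completes the proof.
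\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose $T\le d(1+\beta)$, and use $\Reg\le2T$. If $N\le M$, then $T\le2d$, and the first term of \eqref{eq:free} and \eqref{eq:gap} is at least $T/4$. If $N>M$, then $T\le2dN/M$, and the second term of each is at least $T/4$; for \eqref{eq:gap} we use $dm\le M$ and $\gamma\le2$.

Now suppose $T>d(1+\beta)$, so that \eqref{eq:horizon} also holds for $\epsilon=1$. Work on $\ca E$ and sum Lemma~\ref{lem:regret} over the at most $L$ phases. Since $1/\epsilon\le2\sqrt{T/d}$, the first term of \eqref{eq:phase} gives the first term of the theorem. For the second term, \eqref{eq:beta} and \eqref{eq:horizon} give
\[
\frac{d\beta}\epsilon\le2\sqrt{\frac{dT\beta^2}{1+\beta}}\le2\sqrt{\frac{dNT}M}.
\]
On an $(m,\gamma)$-supported instance, Lemma~\ref{lem:complete} also gives
\[
\frac{d\beta}\epsilon\le\frac{32d\beta}\gamma+\frac{32LN}{m\gamma}=\tO\Big(\frac{d+N/m}\gamma\Big),
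\]
where we used $\beta\nu M=N$ and $d\beta\le d+dN/M\le d+N/m$.

If UCB is started, it runs on $\ca A$ by Lemma~\ref{lem:sound}, with noise independent of $\ca E$. We use the following guarantee \cite[Theorems 7.1 and 7.2]{LS}. For $d$ arms with $1$-sub-Gaussian noise and gaps $\delta_i$, UCB with confidence parameter $n^{-2}$ has expected regret over $n$ rounds at most
\[
3\sum_i\delta_i+\min\Big\{\sum_{i:\delta_i>0}\frac{16\ln n}{\delta_i},\ 8\sqrt{dn\ln n}\Big\}.
\]
Since $\ca A$ contains a best item of $u$, all gaps are at most $2$, and $T\ge d$, this is $\tO(d\min\{1/\gamma_u,\sqrt{T/d}\})$ for user $u$. Averaging over users and applying Lemma~\ref{lem:event} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For the upper bound, apply Theorem~\ref{thm:main} with $\gamma=\Delta$, and recall that $\Reg\le2T$. Besides the two summands of $\Lambda$, this produces the term $\min\{d/\Delta,\sqrt{dNT/M}\}$. If $N\le M$, that term is at most the first summand. If $N>M$, it is at most the second, since $d\le M/m<N/m$.

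For the lower bound, fix an algorithm and $x\in[\Delta,1/2]$. We construct two random families of instances. In both, exactly $d$ columns are nonzero, and they are nonnegative and linearly independent. Taking their embeddings to be the standard basis vectors, and all other item embeddings to be zero, shows that they are hott items.

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the chain rule for adaptive sampling \cite[Chapter 15]{LS}. For unit Gaussian noise, the chain rule says that the divergence between two laws of a transcript, stopped at a bounded stopping time, is half the expected sum of the squared mean differences of the sampled entries. The expectation is under the first law.

\medskip
\noindent\textbf{The cost of matching users to favorites.} Row $u$ has entry $x$ in a column $z_u\in[d]$ and is zero elsewhere. Fix $z_u$ for $dm\le M/2$ users so that each cluster receives $m$ of them. Draw the other labels independently and uniformly. All gaps equal $x$.

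Fix a user $u$ with a random label, and condition on all other labels. Let $P_i$ be the law when $z_u=i$, and $P_0$ the law when row $u$ is zero. Let $n_i$ count the recommendations of $i$ to $u$ before round $t$. The divergence of $P_0$ from $P_i$ on these rounds is $x^2\E_0n_i/2$, and $\sum_in_i\le t-1$. By Pinsker's and Jensen's inequalities,
\[
\frac1d\sum_{i=1}^dP_i(\rho_u(t)=i)\le\frac1d+\sqrt{\frac{x^2(t-1)}{4d}}\le\frac34
\qquad\text{whenever }t-1\le\frac d{4x^2}.
\]
At least half the users have random labels, so the average regret over the family is at least $\frac1{32}\min\{xT,d/x\}$. Choosing the point $x\in[\Delta,1/2]$ nearest to $\sqrt{d/T}$ gives
\begin{equation}\label{eq:lb1}
\Omega\big(\min\{T,\ d/\Delta,\ \sqrt{dT}\}\big).
\end{equation}

\noindent\textbf{The cost of finding the favorites.} Fix an integer $k$ with $m\le k\le M/(2d)$. Independently and uniformly at random, choose distinct items $j_2,\dots,j_d\in[N]\setminus\{1\}$ and disjoint sets $\ca G_2,\dots,\ca G_d$ of $k$ users each. Item $1$ has reward $x$ for everybody. Item $j_i$ has reward $2x$ on $\ca G_i$. All other entries are zero. All gaps equal $x$, and all $d$ clusters have at least $m$ users. Put
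\[
n=\min\Big\{\Big\lfloor\frac{MN}{64kx^2}\Big\rfloor,\ (d-1)kT\Big\}\ge1 .
\]

Fix $i$ and condition on $(\ca G_l,j_l)_{l\ne i}$. Let $\ca U$ be the users outside these other groups, and $\ca V$ the items other than $1$ and these $j_l$. Then $|\ca U|\ge M/2$ and $|\ca V|\ge N/2$. Call a recommendation in $\ca U\times\ca V$ an \emph{$i$-probe}, and call it a \emph{hit} if it lies in $\ca G_i\times\{j_i\}$. Order recommendations by round and then by user. Stop the transcript at the $n$-th $i$-probe or at the horizon, whichever comes first. Let $X_i$ be its number of hits, and let $F_i$ be the event $X_i\le n/(2(d-1))$.

Let $P_0$ be the law of the stopped transcript when column $j_i$ is replaced by zero. It does not depend on $(\ca G_i,j_i)$. Therefore the average of $\E_0X_i$ over $(\ca G_i,j_i)$ is at most $4nk/(MN)$. By Markov's inequality, the average of $P_0(F_i^c)$ is at most $8(d-1)k/(MN)\le4/N\le1/4$. The divergence of $P_0$ from the true law is $2x^2\E_0X_i$, so their average total variation distance is at most $\sqrt{4nkx^2/(MN)}\le1/4$. Hence $\Pr(F_i)\ge1/2$ for the random instance.

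We claim that the regret summed over all users is at least
\begin{equation}\label{eq:count}
\frac{xn}{2(d-1)}\sum_{i=2}^d\mathbf 1\{F_i\}.
\end{equation}
Suppose some $F_i$ holds and $n$ $i$-probes occur. At least $n/2$ of them are not hits, and each of those costs at least $x$. The regret is then at least $xn/2$, which implies the claim. Otherwise, for every $i$ such that $F_i$ holds, $X_i$ counts all hits up to the horizon and is at most $kT/2$. The users of $\ca G_i$ then lose at least $xkT/2\ge xn/(2(d-1))$. The groups are disjoint, so the claim follows in this case too.

Taking expectations in \eqref{eq:count}, the average per-user regret over the family is at least
\[
\frac{xn}{4M}\ge\frac1{512}\min\Big\{\frac Ny,\ \frac{dyT}M\Big\},\qquad y=kx .
\]
Since $\Delta\le1/4$, the intervals $[k\Delta,k/2]$ for consecutive $k$ intersect. So $y$ can be any point of $[m\Delta,y_{\max}]$, where $y_{\max}=\frac12\lfloor M/(2d)\rfloor\ge M/(8d)$. Choosing the point nearest to $\sqrt{MN/(dT)}$ gives
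\begin{equation}\label{eq:lb2}
\Omega\big(\min\{T,\ N/(m\Delta),\ \sqrt{dNT/M}\}\big).
\end{equation}
The larger of \eqref{eq:lb1} and \eqref{eq:lb2} is $\Omega(\Lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:menu}}

The claim is trivial for $T\le d(1+\beta)$, so assume otherwise and work on $\ca E$. Let $\ca A$ be a best menu and $a(u)$ a best item of $u$ within it. The deficit $\Psi=\sum_uD_{ua(u)}$ never increases, by Lemma~\ref{lem:scan}(a).

Fix a phase. We show by induction that $\Psi\le Ms_i+8Ld\tau_i$ after its first $i$ sweeps. For $i=0$ this follows from $\Psi\le2M$. If sweep $i$ is cut short, Lemma~\ref{lem:sweep} shows that its $16Ld$ broadcasts lowered $\Psi$ by at least $8Ld\tau_i$, leaving $\Psi\le Ms_i$. Otherwise \eqref{eq:item} gives
\[
\Psi\le Ms_{i+1}+\sum_{a\in\ca A}\sum_u(D_{ua}-s_{i+1})_+\le Ms_{i+1}+8Ld\tau_{i+1}.
\]
This completes the induction. By \eqref{eq:params}, the phase ends with $\Psi\le M\epsilon+4Ld\tau\le5LM\epsilon$.

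Consequently $\Psi\le10LM\epsilon$ throughout phase $\epsilon$, including the first phase. The menu regret summed over users equals the sum of $\Psi$ over rounds plus the trial costs. By Lemmas~\ref{lem:duel}(b) and \ref{lem:cost}, phase $\epsilon$ contributes at most $\tO(d(1+\beta)/\epsilon)$ per user. Summing over phases with \eqref{eq:horizon}, and using Lemma~\ref{lem:event} and \eqref{eq:beta}, we obtain
\[
\Reg_{\mathsf{Menu}}\le\tO\big(\sqrt{d(1+\beta)T}\big)=\tO\big(\sqrt{d(1+N/M)T}\big).
\]
This proves the theorem. \qed

\end{document}
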